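# Optimal First-Stage Robustness in Games of Incomplete Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-stage estimation of a sparse payoff parameter in a logit game of incomplete information, where the opponent's strategy is supplied by a black-box learner with error $\varepsilon$. Orthogonal losses reduce the effect of this error to $\varepsilon^2$. We ask how small the effect can be made, and show that the payoff matrix decides the answer.

When the error is measured in the supremum norm, or in a high enough $L^q$ norm, the minimax rate is $\sqrt{k\log p/n}+\varepsilon^r$. Here $r$ is the least degree of a polynomial that has the player's vectors of strategic effects as critical points, with critical values that are not all equal. This degree is never below $3$. It equals $3$ in the binary entry game and $J+1$ for a player with $J$ actions facing a binary opponent. With action-specific covariates, the exponent against a binary opponent rises to $2J-1$. Against a general opponent it is then given by the Alexander–Hirschowitz theorem, and exactly three sizes of game beat the parameter count. A fixed number of convex $\ell_1$-regularized programs attains these rates.

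## 1 Introduction

Discrete games are commonly estimated one player at a time. In state $z$, the player chooses $y\in\{1,\dots,J\}$, $J\ge2$, and the opponent's action is coded as a vector $v\in\mathbb R^d$. Action $a$ pays
$$x_a(z)'\alpha+\Delta_a(\beta)'v$$
plus a private Gumbel shock. The vector $\alpha\in\mathbb R^p$ is $k$-sparse. The *strategic effects* $\Delta_a(\beta)\in\mathbb R^d$ are known linear functions of a parameter $\beta$ of fixed dimension. Write $\theta=(\alpha,\beta)$, and let $\Lambda(z,v)\theta$ be the vector of the $J$ payoffs. If shocks are independent across players, equilibrium play satisfies
$$\Pr(y=a\mid z,v)=\sigma_a\big(\Lambda(z,g_0(z))\theta_0\big),\qquad g_0(z)=\mathbb E[v\mid z],\tag{1}$$
where $\sigma_a(u)=e^{u_a}/Z(u)$ and $Z(u)=\sum_a e^{u_a}$.

**Two-stage Estimation.** Chernozhukov, Nekipelov, Semenova and Syrgkanis [8, Section 4.2] estimate $g_0$ on a separate sample and plug the estimate $\hat g$ into an $\ell_1$-regularized orthogonal loss. For binary actions they obtain the rate $\sqrt k(\sqrt{\log p/n}+\varepsilon^2)$, where $\varepsilon$ is the first-stage error. Their loss uses the two conditional means $\mathbb E[y\mid z]$ and $\mathbb E[v\mid z]$.

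Equation (1) says more. The player responds to the true strategy $g_0$, so her action is a second measurement of $\zeta=g_0-\hat g$, conditionally independent of $v$. We ask how much robustness this second measurement can buy.

**Example 1** (Binary Entry Game). *Let $y,v\in\{0,1\}$ and $\hat\sigma=\mathcal L(x'\alpha_0+\Delta\hat g)$, with $\mathcal L$ the logistic function. Up to sign, the orthogonal moment of [8] is*
$$y-\hat\sigma-\Delta\,\hat\sigma(1-\hat\sigma)\,(v-\hat g),$$
*and its conditional mean is of order $\zeta^2$. Replace the weight $\hat\sigma(1-\hat\sigma)$ by $|y-\hat\sigma|/2$. Then*
$$\mathbb E\Big[y-\hat\sigma-\tfrac{\Delta}{2}|y-\hat\sigma|(v-\hat g)\,\Big|\,z\Big]=-\tfrac1{12}\hat\sigma(1-\hat\sigma)(\Delta\zeta)^3+O(\zeta^4).$$
*A first stage converging uniformly at rate $n^{-1/6}$ now suffices for the oracle rate. We will show that, when $\Delta\neq0$, no estimator improves on the cube.*

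**Outline of Main Result.** Higher-order orthogonal moments in (1) are quadrature rules whose nodes are the strategic effects $\Delta_1,\dots,\Delta_J$. Example 1 is the trapezoid rule. The obstructions to such rules are the polynomials whose gradient vanishes at every node. Theorem 2 turns rules into an estimator. Theorem 3 turns an obstructing polynomial, used as a differential operator, into two families of games that no sample can distinguish. Theorem 4 computes the degree at which the obstruction appears.

**Applications.** The two bounds match in two standard logit specifications, one with action-specific coefficients (Corollary 5) and one with action-specific covariates (Corollary 6). The norm of the first-stage guarantee matters. For fixed $p$ and an $L^q$ guarantee, the exponent is exactly $\min(q,r)$. The square in [8] is therefore optimal under a root mean squared error guarantee, and suboptimal for every $q>2$.

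**Literature Review.** Two-stage estimation of static games is developed in [2]. De Paula and Tang [10] use correlation between players' actions to detect variation in equilibrium beliefs, an idea related to our second measurement.

Higher-order orthogonality was introduced into double machine learning by [14]. The closest construction is that of Bonhomme, Jochmans and Weidner [5, 6], who extend the projected scores of [18]. Given $z$, our model is a likelihood model, and their projections lie in the space of moments that we describe. Our contribution is to find the exact order at which this space stops identifying the payoffs, and to prove that this order limits all estimators. The construction in [4] reaches any order by using independent observations that share a finite-dimensional nuisance. Here each state is seen once.

We use the structure-agnostic framework of [3]. In it, first-order debiasing is optimal for average treatment effects [13], while independent non-Gaussian treatment noise permits faster rates in the partially linear model [12]. We know of no earlier bound beyond $\varepsilon^2$ for games with a black-box first stage.

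Our lower bound randomizes the nuisance over small cells, as in [16]. It also absorbs the logit denominator into the mixing distribution, a device from the Rasch model [9].

## 2 Plug-in Regularized Estimation with Quadrature Moments

We observe $n$ i.i.d. copies of $(z,y,v)$. The function $\hat g$ is treated as fixed, and we abbreviate $\Lambda=\Lambda(z,\hat g(z))$. The Euclidean norm in fixed dimension is $|\cdot|$. The space $\mathcal P_m$ of polynomials on $\mathbb R^d$ of degree at most $m$ has dimension $N_m=\binom{m+d}{d}$. Constants $C$ may change from line to line. Unless stated otherwise, they depend only on $J,d,r,\dim\beta$ and the constants $U\ge1$, $\gamma>0$ below.

**Definition 1** (Quadrature Rule). *A pair $c\in\mathbb R^J$, $w\in(\mathbb R^d)^J$ is a rule of order $r$ on the nodes $\Delta=(\Delta_1,\dots,\Delta_J)$ if*
$$R_{\Delta,c,w}[f]:=\sum_a\big(c_af(\Delta_a)+w_a'\nabla f(\Delta_a)\big)=0\qquad\text{for all }f\in\mathcal P_{r-1}.$$

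**Definition 2** (Critical Values). *Let*
$$V_m(\Delta)=\big\{(f(\Delta_1),\dots,f(\Delta_J)):\ f\in\mathcal P_m,\ \nabla f(\Delta_a)=0\text{ for all }a\big\}.$$

To a pair $(c,w)$ and a payoff vector $t\in\mathbb R^J$ we attach the moment
$$\psi_{c,w}(t)=\frac{c_y+w_y'(v-\hat g(z))}{\sigma_y(t)}.\tag{2}$$
If $v$ takes $d+1$ affinely independent values, every function of $(y,v)$ has this form.

**Lemma 1** (Moments and Rules).

1. *$\mathbb E[\psi_{c,w}(\Lambda\theta_0)\mid z]=O(|\zeta|^r)$ as $\zeta\to0$ if and only if $(c,w)$ is a rule of order $r$ on $\Delta(\beta_0)$.*
2. *A vector $c$ extends to a rule of order $r$ if and only if $c\perp V_{r-1}(\Delta)$.*
3. *Every $c\perp\mathbf 1$ extends to a rule of order $3$.*

### 2.1 Convergence Rate

**ASSUMPTION 1** (First-Stage Error). *$\|g_0-\hat g\|_{L^q}\le\varepsilon\le1$, where $q\in[1,\infty]$.*

**REGULARITY ASSUMPTION 2** (Design). *The entries of $\Lambda$ and the quantities $|v|$, $|\hat g|$, $|\beta_0|$, $|\Lambda\theta_0|$ are bounded by $U$. Moreover $\|\alpha_0\|_0\le k$ with $k\geq 1$, $|\Delta_a(\beta)|\le U|\beta|$, and $\|\Lambda\nu\|_{L^4}\le U\|\nu\|_2$ for all $\nu$.*

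**ASSUMPTION 3** (Identification at Order $r$). *There is a known matrix $A$ with orthonormal rows such that $\mathbb E|A\Lambda\nu|^2\ge\gamma\|\nu\|_2^2$ for all $\nu$. Each row $c$ of $A$ extends to a rule $(c,w)$ of order $r$ on $\Delta(\beta_0)$ with $|w|\le U$.*

The nodes are unknown, so the estimator alternates between fitting a rule and updating $\theta$. This extends the preliminary step of [8, Algorithm 2]. Let the rows of $Q$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^J$, let $e_y$ be the $y$-th coordinate vector, and put
$$\Phi_0(s)=\log Z(Q's)+\tfrac12(|s|-U)_+^2 .$$

**Algorithm 1** Regularized Quadrature Estimator

*Input:* $\lambda$, $r$, $A$, $U$.

1. Split the sample into $r$ folds of size $\lfloor n/r\rfloor$, with empirical means $\mathbb E_0,\dots,\mathbb E_{r-1}$.
2. Let $\theta^{(0)}$ minimize $\mathbb E_0[\Phi_0(Q\Lambda\theta)-(Qe_y)'Q\Lambda\theta]+\lambda\|\theta\|_1$.
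3. For $j=1,\dots,r-1$:
   - Let $t(z)$ and $\tilde\beta$ be the projections of $\Lambda\theta^{(j-1)}$ and $\beta^{(j-1)}$ on the centered balls of radius $U$.
   - For each row $c$ of $A$, let $\tilde w$ minimize $\sum_f R_{\Delta(\tilde\beta),c,w}[f]^2$ over $|w|\le U$, where $f$ ranges over the monomials of degree below $r$. Set $Y_c=c't+\psi_{c,\tilde w}(t)$.
   - Let $\theta^{(j)}$ minimize $\frac12\mathbb E_j|Y-A\Lambda\theta|^2+\lambda\|\theta\|_1$.

*Return:* $\hat\theta=\theta^{(r-1)}$.

**Theorem 2** (Convergence Rate). *Let (1) and Assumptions 1–3 hold with $r\ge2$. Take $\lambda=C_1\sqrt{\log(2p/\delta)/n}$ for a large enough constant $C_1$, and suppose $k\lambda^2\le1/C$. If $q\ge2r$, then with probability at least $1-3r\delta$,*
$$\|\hat\theta-\theta_0\|_2\le C\Big(\sqrt{\frac{k\log(2p/\delta)}{n}}+\varepsilon^r\Big).$$
*If $C$ may depend on $p$, the bound holds for every $q\ge1$ with $\varepsilon^{\min(q,r)}$ in place of $\varepsilon^r$.*

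**Remark 1.** The penalty does not depend on $\varepsilon$, and the first-stage term carries no factor $\sqrt k$. Relative to [8, Corollary 13], we add a fourth-moment condition on the design and drop the conditions $k\varepsilon\to0$ and $k^4\log p=o(n)$. The theorem allows several opponents, since $v$ can code their joint action.

### 2.2 A Lower Bound for All Estimators

**ASSUMPTION 4** (Unrestricted Opponent). *The opponent has $d+1$ actions, coded by $0$ and the coordinate vectors of $\mathbb R^d$. The state is a random vector with an atomless law, and $\hat g$ gives each action probability at least $1/U$. Every strategy satisfying Assumption 1 is allowed.*

Any strategy with positive probabilities is the equilibrium strategy of a logit opponent whose payoff contains an unrestricted function of $z$. Assumption 4 thus describes a researcher who models only one player's payoff. It does not cover a researcher who exploits a parametric model for both players.

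**Theorem 3** (Lower Bound). *Let Assumption 4 hold. Let $\theta^0$ have nodes $\Delta$, with $|\Lambda\theta^0|\le U$ and $|\Delta_a|\le U$. Suppose that a unit vector $\nu=(\nu_\alpha,0)$ satisfies*
$$\Lambda\nu\in V_r(\Delta),\qquad|\Lambda\nu|\le U\quad\text{a.s.}$$
*Put $\tau=\varepsilon^{\min(q,r)}/C$ and $\theta^1=\theta^0+\tau\nu$, where $C$ is large enough and may also depend on $\Delta$ and $q$. Then, for every $n$ and every estimator,*
$$\max_{j\in\{0,1\}}\ \sup_{\|g-\hat g\|_{L^q}\le\varepsilon}\ \Pr\nolimits_{\theta^j,g}\big(\|\hat\theta-\theta^j\|_2\ge\tau/2\big)\ge\tfrac12 .$$

## 3 Polynomials with Prescribed Critical Points

Both theorems depend on the increasing sequence of spaces $V_m(\Delta)$. Define
$$r_-(\Delta)=\min\{m:V_m(\Delta)\ne\mathbb R\mathbf 1\},\qquad r_+(\Delta)=\min\{m:V_m(\Delta)=\mathbb R^J\}.$$
Consider the linear maps on $\mathcal P_m$
$$G_mf=(\nabla f(\Delta_a))_a,\qquad E_mf=(f(\Delta_a),\nabla f(\Delta_a))_a .$$
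We have $\dim V_m=\operatorname{rank}E_m-\operatorname{rank}G_m$, so both degrees can be computed by linear algebra.

For distinct nodes, $E_{2J-1}$ is onto. To see this, choose a linear form $\ell$ that separates the nodes, and multiply $\prod_{a'\ne a}(\ell-\ell(\Delta_{a'}))^2$ by affine functions. Together with Lemma 1, this gives
$$3\le r_-\le r_+\le2J-1 .$$

Call $\Delta$ *regular* if its nodes are distinct and every $G_m$ and $E_m$ has the largest rank attained by any configuration. Regular configurations form the complement of a proper algebraic set, and $r_\pm$ are constant on them. When $d=1$, all configurations of distinct nodes are regular.

**Theorem 4** (Values of the Exponent). *Let $\Delta$ be regular.*

1. *If $d=1$, then $r_-=J+1$ and $r_+=2J-1$.*
2. *In general, $r_+$ is the least $m\ge3$ with $N_m\ge J(d+1)$. The exceptions are $(J,d)=(5,2),(7,4),(14,4)$, where it is one larger.*
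3. *Outside a further proper algebraic set, which is empty if $d=1$, some rule of order $r_+$ has $\sum_ac_a\Delta_a\ne0$.*
4. *Let $r^*$ be the least $m\ge3$ with $N_m\ge Jd+2$. Then $r_-\le r^*$, with equality if $J>(r^*-2)^{d-1}$. In particular, equality holds for every $J$ when $d\le3$, and for every $d$ once $J$ is large.*

We have not proved that $r_-=r^*$ in the remaining cases with $d\ge4$. The minimax results below hold in those cases too, with $r_-$ given by the rank computation.

| $r_-\,/\,r_+$ | $J=2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ |
|---|---|---|---|---|---|---|---|
| 2 opponent actions | 3/3 | 4/5 | 5/7 | 6/9 | 7/11 | 8/13 | 9/15 |
| 3 opponent actions | 3/3 | 3/3 | 3/4 | 4/5 | 4/5 | 5/5 | 5/6 |
| 4 opponent actions | 3/3 | 3/3 | 3/3 | 3/3 | 3/4 | 4/4 | 4/4 |

## 4 Applications

Throughout this section Assumption 4 holds. Let $W$ stack all payoff covariates and $\hat g(z)$. We assume that $W$ has bounded entries and that
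$$\mathbb E[WW']\succeq\gamma I,\qquad\|W'\nu\|_{L^4}\le C\|\nu\|_2\quad\text{for all }\nu .$$
The first condition is the rank condition of [8, (59)], evaluated at $\hat g$.

Fix $\beta^*$ and a small closed ball $\mathcal B$ around it. Take $U$ large enough that $|\Lambda\theta^*|\le U/2$ for $\theta^*=(0,\beta^*)$. Consider all games with
$$\|\alpha_0\|_0\le k,\qquad\beta_0\in\mathcal B,\qquad|\Lambda\theta_0|\le U,\qquad\|g_0-\hat g\|_{L^q}\le\varepsilon,$$
where $k\ge J$. Let $\mathcal R_n$ be the infimum of the $\ell_2$ error bounds that an estimator can guarantee with probability $9/10$, uniformly over this class. We say that the model *has exponent $r$* if both of the following hold:

- $\mathcal R_n\asymp\sqrt{k\log p/n}+\varepsilon^r$ whenever $q\ge2r$, $k^2\le p$ and $k^2\log p\le n/C$.
- $\mathcal R_n\asymp n^{-1/2}+\varepsilon^{\min(q,r)}$ for fixed $p$, every fixed $q\ge1$ and all large $n$.

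Constants may now depend on the nodes. The upper bound in the first statement needs only $k\log p\le n/C$.

### 4.1 Games with Action-Specific Coefficients

Let action $a$ pay $x'\alpha_a+\Delta_a'v$, with $\alpha_1=0$, $\Delta_1=0$ and $\beta=(\Delta_2,\dots,\Delta_J)$. The case $J=2$, $d=1$ is the payoff specification of [8].

**Corollary 5** (Minimax Rate with Action-Specific Coefficients). *If $\Delta(\beta^*)$ is regular, the model has exponent $r_-(\Delta(\beta^*))$. In particular, against a binary opponent and with distinct strategic effects, the exponent is $J+1$.*

The first stage can therefore be ignored exactly when $\varepsilon\lesssim(k\log p/n)^{1/(2r)}$. Suppose that a $k_z$-sparse first stage has $L^{2r}$ error of order $\sqrt{k_z\log p/n}$. Then $k_z\log p\lesssim n^{1-1/r}$ suffices. The corresponding requirement for a quadratic remainder is $n^{1/2}$.

### 4.2 Games with Action-Specific Covariates

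Let action $a$ pay $x_a'\alpha+\beta\,b_a'v$. Here $\beta$ is a scalar, and $b_a\in\mathbb R^d$ are known characteristics of the actions, such as quantities. Now $W=(x_1,\dots,x_J,\hat g)$, so the rank condition requires the covariates to vary separately across actions. This excludes action-specific intercepts.

**Corollary 6** (Minimax Rate with Action-Specific Covariates). *Let $\beta^*\ne0$, and let $b=(b_1,\dots,b_J)$ be regular and outside the exceptional set of Theorem 4(3). Then the model has exponent $r_+(b)$. In particular, against a binary opponent and with distinct $b_a$, the exponent is $2J-1$.*

**Example 2** (Zero, One or Two Stores). *For $b=(0,1,2)$, Simpson's rule*
$$f(2\beta)-f(0)=\tfrac\beta3\big(f'(0)+4f'(\beta)+f'(2\beta)\big)$$
*is exact on quartics. It gives the optimal remainder $\varepsilon^5$, so a first stage with uniform error $n^{-1/10}$ is enough.*

**Example 3** (Exceptional Games). *With five own actions and three opponent actions, counting parameters predicts the exponent $4$. The true exponent is $5$. Five points in the plane lie on a conic, and the square of its equation makes $E_4$ singular. The only other exceptional sizes are $7\times5$ and $14\times5$.*

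## A Omitted Proofs from Section 2

### A.1 Proof of Lemma 1

Let $t$ be any function of $z$, and put $s=\Lambda\theta_0-t$. The true expected payoffs are $u_a=t_a+s_a+\Delta_a'\zeta$. By (1), $y$ and $v$ are independent given $z$, so
$$\mathbb E[\psi_{c,w}(t)\mid z]=\frac{Z(t)}{Z(u)}\sum_a(c_a+w_a'\zeta)\,e^{\Delta_a'\zeta}\,e^{s_a}.\tag{3}$$
Applying $R_{\Delta,c,w}$ to the function $x\mapsto e^{x'\zeta}$ gives, in multi-index notation,
$$\sum_a(c_a+w_a'\zeta)e^{\Delta_a'\zeta}=\sum_\kappa\frac{\zeta^\kappa}{\kappa!}R_{\Delta,c,w}[x^\kappa].\tag{4}$$
Taking $s=0$ proves part 1.

The functional $f\mapsto\sum_ac_af(\Delta_a)$ on $\mathcal P_{r-1}$ is a linear combination of the functionals $\partial_if(\Delta_a)$ exactly when it vanishes on their common kernel. This is part 2.

Every quadratic satisfies
$$f(\Delta_a)-f(\Delta_1)=\tfrac12(\Delta_a-\Delta_1)'\big(\nabla f(\Delta_a)+\nabla f(\Delta_1)\big).$$
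Linear combinations of these identities prove part 3. □

### A.2 Proof of Theorem 2

The first lemma is a variant of standard arguments for $\ell_1$-regularization [15]. It charges the bias in $L^2$, which keeps the bias out of the penalty.

**Lemma 7.** *Let $X(z)$ be a matrix with at most $J$ rows and bounded entries. Suppose $\mathbb E|X\nu|^2\ge\gamma\|\nu\|_2^2$ and $\|X\nu\|_{L^4}\le U\|\nu\|_2$ for all $\nu$. Let $\Phi$ be differentiable and $(1/C)$-strongly convex. Let $Y$ and $B=\mathbb E[Y\mid z]-\nabla\Phi(X\theta_0)$ be bounded by $C$. With $\lambda$ and $k$ as in Theorem 2, with probability at least $1-3\delta$, every minimizer $\check\theta$ of*
$$\mathbb E_j[\Phi(X\theta)-Y'X\theta]+\lambda\|\theta\|_1$$
*satisfies $\|\check\theta-\theta_0\|_2\le C(\sqrt k\lambda+\|B\|_{L^2})$. If $C$ may depend on $p$, then $\|B\|_{L^2}$ can be replaced by $\|B\|_{L^1}$.*

*Proof.* Each of the following events has probability at least $1-\delta$:

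- $\|\mathbb E_j[X'(Y-\mathbb E[Y\mid z])]\|_\infty\le\lambda/2$, by Hoeffding's inequality.
- $\bar B^2:=\mathbb E_j|B|^2\le2\mathbb E|B|^2+C\lambda^2$, by Bernstein's inequality.
- $\mathbb E_j\|X\nu\|_1\ge\mathbb E\|X\nu\|_1-C\lambda\|\nu\|_1$ for all $\nu$. On the unit $\ell_1$ ball this follows from symmetrization, contraction applied to each row, and McDiarmid's inequality. It extends to all $\nu$ by homogeneity.

Hölder's inequality gives $\mathbb E|X\nu|\ge(\mathbb E|X\nu|^2)^{3/2}(\mathbb E|X\nu|^4)^{-1/2}\ge\|\nu\|_2/C$. Put $\nu=\check\theta-\theta_0$ and $D^2=\mathbb E_j|X\nu|^2$. On the third event,
$$\|\nu\|_2\le C(D+\lambda\|\nu\|_1).\tag{5}$$
Let $T$ be the support of $\theta_0$, so that $|T|\le Ck$. Strong convexity and the first-order condition give
$$D^2/C\le\lambda(2\|\nu_T\|_1-\|\nu\|_1)+\tfrac\lambda2\|\nu\|_1+\bar BD.\tag{6}$$
Hence $D^2+\lambda\|\nu\|_1\le CS$, where $S=\sqrt k\lambda\|\nu\|_2+\bar B^2$. By (5), $\|\nu\|_2\le C(\sqrt S+S)$. Since $\sqrt k\lambda$ is small and $\bar B$ is bounded, this yields $\|\nu\|_2\le C(\sqrt k\lambda+\bar B)$.

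For fixed $p$ we have $|X\nu|+\|\nu\|_1\le C\|\nu\|_2$, and (5) becomes $\|\nu\|_2\le CD$. The last term of (6) can be replaced by $C\,\mathbb E_j|B|\,\|\nu\|_2$. Replacing the second event by $\mathbb E_j|B|\le\mathbb E|B|+C\lambda$ finishes the proof. □

**Initial step.** The function $\log Z(Q's)$ is convex, and it is strongly convex on $|s|\le2U$. The second term of $\Phi_0$ is convex, with Hessian at least $I/2$ on $|s|\ge2U$. So $\Phi_0$ is strongly convex.

Apply Lemma 7 with $X=Q\Lambda$ and $Y=Qe_y$. The rows of $A$ are orthogonal to $\mathbf 1$, so $|Q\Lambda\nu|\ge|A\Lambda\nu|$. Since $|\Lambda\theta_0|\le U$, we have $\nabla\Phi_0(Q\Lambda\theta_0)=Q\sigma(\Lambda\theta_0)$, and therefore $|B|\le C|\zeta|$. Writing $\eta_j=\|\theta^{(j)}-\theta_0\|_2$, we get
$$\eta_0\le C(\sqrt k\lambda+\varepsilon).$$

**Update step.** Condition on the earlier folds, and put $\eta=\eta_{j-1}$ and $s=\Lambda\theta_0-t$. Projections on convex sets are contractions, so $|s|\le2U$, $\|s\|_{L^4}\le U\eta$ and $|\tilde\beta-\beta_0|\le\eta$.

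Fix a row $c$. The residuals $R_{\Delta,c,w}[x^\kappa]$ with $|\kappa|<r$ are Lipschitz in $\Delta$ on bounded sets. The weights of Assumption 3 are feasible, and their residuals at $\Delta(\tilde\beta)$ are $O(\eta)$. So the residuals of $\tilde w$ are $O(\eta)$ at $\Delta(\tilde\beta)$, and hence also at $\Delta=\Delta(\beta_0)$. The residual for $\kappa=0$ is $\sum_ac_a=0$. By (4) and Taylor's theorem,
$$\Big|\sum_a(c_a+\tilde w_a'\zeta)e^{\Delta_a'\zeta}\Big|\le C(\eta|\zeta|+|\zeta|^r).$$
Moreover $Z(t)/Z(u)=1+O(|s|+|\zeta|)$, and
$$\sum_a(c_a+\tilde w_a'\zeta)e^{\Delta_a'\zeta}(e^{s_a}-1)=c's+O(|s|^2+|s||\zeta|).$$
Substitute these estimates in (3), and use $c't+c's=c'\Lambda\theta_0$. The bias $B=\mathbb E[Y\mid z]-A\Lambda\theta_0$ then satisfies
$$|B|\le C\big(|\zeta|^r+\eta|\zeta|+|s||\zeta|+|s|^2\big).\tag{7}$$

If $q\ge2r$, this gives $\|B\|_{L^2}\le C(\varepsilon^r+\eta\varepsilon+\eta^2)$. The outcome $Y$ is bounded because $|t|\le U$. Lemma 7 with $X=A\Lambda$ and $\Phi=|\cdot|^2/2$ yields
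$$\eta_j\le C\big(\sqrt k\lambda+\varepsilon^r+\eta_{j-1}\varepsilon+\eta_{j-1}^2\big).$$
By induction, $\eta_j\le C(\sqrt k\lambda+\varepsilon^r+\varepsilon^{j+1})$. Taking $j=r-1$ and a union bound over the folds proves the first claim.

For fixed $p$ we have $|s|\le C\eta$. Since $|\zeta|\le2U$, (7) gives $\|B\|_{L^1}\le C(\varepsilon^{\min(q,r)}+\eta\varepsilon+\eta^2)$, and the same induction applies. □

### A.3 Proof of Theorem 3

Let $\mathcal F$ be the span of the functions $\ell(\zeta)e^{\Delta_a'\zeta}$, where $\ell$ is affine and $a\le J$. Let $m_h$ be the uniform distribution on $[-h,h]^d$.

**Lemma 8.** *For $0<h\le1$, $F\in\mathcal F$ and each multi-index $\kappa$,*
$$\sup_{[-h,h]^d}|\partial^\kappa F|\le C_\kappa h^{-|\kappa|}\|F\|_{L^2(m_h)} .$$

*Proof.* For each coordinate $i$, the function $x\mapsto F(hx)$ is annihilated by $\prod_a(\partial_i-h\Delta_{a,i})^2$. This ordinary differential equation has $2J$ fundamental solutions, whose initial data at $0$ are the coordinate vectors. Thus $F(hx)$ is a linear combination of the $(2J)^d$ products of fundamental solutions, with one factor for each coordinate.

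These products are linearly independent. They and their derivatives depend continuously on $h\in[0,1]$. By compactness, their derivatives are bounded on $[-1,1]^d$, and the least eigenvalue of their Gram matrix in $L^2(m_1)$ is bounded away from zero. Rescaling gives the claim. □

We use parameters $h\le1/(2dU)$ and $\pi\in(0,1]$, to be chosen in Step 4, and any $\tau\le\pi h^r/C$. The bound on $h$ makes $\hat g(z)+\zeta$ a strategy for every $\zeta\in[-h,h]^d$. Steps 1–3 hold $z$ fixed.

**Step 1: An operator that undoes the change in payoffs.** Put $\xi=\Lambda\nu\in V_r(\Delta)$. Choose $f\in\mathcal P_r$, depending linearly on $\xi$, with $f(\Delta_a)=\xi_a$ and $\nabla f(\Delta_a)=0$. Its coefficients are bounded by $C$.

Let $P(x)=1+\sum_{i=1}^Jp_ix^i$ interpolate $e^{-x}$ at $0,\tau\xi_1,\dots,\tau\xi_J$, in the Hermite sense if points repeat. Its coefficients are continuous in these points, and hence bounded. The polynomial $H=P(\tau f)$ satisfies
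$$H(\Delta_a)=e^{-\tau\xi_a},\qquad\nabla H(\Delta_a)=0 .$$
Let $H(\partial)$ be the corresponding differential operator in $\zeta$. For affine $\ell$,
$$H(\partial)\big[\ell e^{\Delta_a'\zeta}\big]=\big(H(\Delta_a)\ell+\nabla H(\Delta_a)'\nabla\ell\big)e^{\Delta_a'\zeta}=e^{-\tau\xi_a}\,\ell e^{\Delta_a'\zeta}.\tag{8}$$
By Lemma 8, every $F\in\mathcal F$ satisfies
$$\sup_{[-h,h]^d}|(H(\partial)-1)F|\le C\sum_{i=1}^J(\tau h^{-r})^i\|F\|_{L^2(m_h)}\le C\tau h^{-r}\|F\|_{L^2(m_h)}.\tag{9}$$

**Step 2: Two positive measures.** Let $\rho_0$ be $\pi m_h$ plus an atom of mass $1-\pi$ at zero. By (9) and the Riesz representation theorem, there is a unique $\varphi\in\mathcal F$ with
$$\int F\varphi\,dm_h=\int(H(\partial)-1)F\,d\rho_0\qquad\text{for all }F\in\mathcal F,$$
and $\|\varphi\|_{L^2(m_h)}\le C\tau h^{-r}$. Lemma 8 with $\kappa=0$ gives $|\varphi|\le C\tau h^{-r}\le\pi/2$ on the cube. Therefore $\rho_1=\rho_0+\varphi m_h$ is a positive measure of mass at least $1/2$. By (8),
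$$\int\ell e^{\Delta_a'\zeta}\,d\rho_1=e^{-\tau\xi_a}\int\ell e^{\Delta_a'\zeta}\,d\rho_0\tag{10}$$
for all $a$ and all affine $\ell$.

**Step 3: Identical mixtures.** Put $t=\Lambda\theta^0$ and $Z_j(\zeta)=\sum_ae^{t_a+j\tau\xi_a+\Delta_a'\zeta}$ for $j=0,1$. Let $\mu_{j,z}$ be the probability measure proportional to $Z_j\rho_j$.

Under the strategy $\hat g+\zeta$, the opponent's $i$-th action has probability $\ell_i(\zeta)$, which is affine in $\zeta$. If the parameter is $\theta^j$ and $\zeta\sim\mu_{j,z}$, the probability of the action pair $(a,i)$ is therefore proportional to
$$e^{t_a+j\tau\xi_a}\int\ell_i(\zeta)e^{\Delta_a'\zeta}\,d\rho_j .$$
By (10), this does not depend on $j$. The two mixtures give the same law of $(y,v)$.

All the objects constructed are measurable in $z$. Since $Z_j$ is bounded above and away from zero, we also have $\mu_{j,z}(\zeta\ne0)\le C\pi$.

**Step 4: Random strategies.** Partition the state space into $M$ cells of equal probability, and attach an independent uniform variable to each cell. Choose a measurable map $T_j$ such that $T_j(z,\cdot)$ takes values in the cube and sends the uniform law to $\mu_{j,z}$. Define the random strategy $g(z)=\hat g(z)+T_j(z,\omega)$, where $\omega$ is the variable attached to the cell of $z$.

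- If $q\ge r$, take $\pi=1$ and $h=\varepsilon/(2dU)$. Then $|g-\hat g|\le\varepsilon$ everywhere.
- If $q<r$, take $h=1/(2dU)$ and $\pi=\varepsilon^q/C$. Then $\|g-\hat g\|_{L^q}^q$ has mean at most $\varepsilon^q/2$, and it is an average of $M$ independent bounded variables. It is at most $\varepsilon^q$ with probability tending to one as $M\to\infty$.

In both cases $\tau=\varepsilon^{\min(q,r)}/C$ is admissible.

The $n$ states fall in distinct cells with probability at least $1-n^2/M$. Given such states, the action pairs are independent, and by Step 3 their laws do not depend on $j$. The two laws of the sample are thus within $n^2/M$ in total variation.

Every estimate is at distance at least $\tau/2$ from $\theta^0$ or from $\theta^1$. So the two error probabilities, averaged over $g$, sum to at least $1-n^2/M$. Strategies violating Assumption 1 have vanishing probability, and letting $M\to\infty$ completes the proof. □

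## B Omitted Proofs from Section 3

We use the following result. It applies to real nodes because they are Zariski dense among complex ones.

**Alexander–Hirschowitz Theorem** ([1]; see [7, Theorem 1.1 and Section 3]). *For $m\ge3$ and generic nodes, $\dim\ker E_m=(N_m-J(d+1))_+$, except when*
$$(J,d,m)\in\{(5,2,4),\ (9,3,4),\ (7,4,3),\ (14,4,4)\}.$$
*In these four cases the kernel has dimension one.*

**The case $d=1$.** A nonconstant polynomial with $J$ critical points has degree at least $J+1$. A primitive of $\prod_a(x-\Delta_a)$ has this degree and is strictly monotone between consecutive nodes. Hence $r_-=J+1$.

The divided difference $f[\Delta_1,\Delta_1,\dots,\Delta_J,\Delta_J]$ is a rule of order $2J-1$, with $w_a=\prod_{a'\ne a}(\Delta_a-\Delta_{a'})^{-2}>0$. Applying it to $f(x)=x$ gives $\sum_ac_a\Delta_a=-\sum_aw_a\ne0$. So $c\ne0$, and Lemma 1 gives $r_+\ge2J-1$. This proves part 1, and part 3 for $d=1$.

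**Parts 2 and 3.** Let $m_+$ be the least degree at which $E_m$ is onto for regular nodes. By Lemma 1, $m_+\ge3$. The Alexander–Hirschowitz theorem shows that $m_+$ has the value stated in part 2. The triple $(9,3,4)$ plays no role, because there $N_m=35<36=J(d+1)$.

Clearly $r_+\le m_+$. We show that, for generic nodes, some rule of order $m_+$ has $\sum_ac_a\Delta_a\ne0$. Then $c\ne0$, so Lemma 1 gives $r_+\ge m_+$, and both parts follow.

Put $m=m_+-1\ge2$. The desired property says that the image of $E_m$ omits one of the $d$ vectors $(\Delta_{a,i},0)_a$. Since $E_m$ has constant rank on regular configurations, this property is Zariski open there. It suffices to find one regular configuration that has it.

Start from generic nodes, and set $P_a=(1,\Delta_a)$ and $\chi_a=(c_a/m,\ w_a+c_a\Delta_a/m)$. By Euler's identity, $(c,w)$ is a rule of order $m+1$ exactly when
$$\sum_a\chi_a'\nabla F(P_a)=0\quad\text{for all forms }F\text{ of degree }m\text{ on }\mathbb R^{d+1}.\tag{11}$$
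Applying the rule to affine functions gives $\sum_ac_a=0$ and $\sum_aw_a=-\sum_ac_a\Delta_a$. Therefore
$$\sum_a\chi_a=\Big(0,\ -\big(1-\tfrac1m\big)\sum_ac_a\Delta_a\Big),$$
and we need a solution of (11) with $\sum_a\chi_a\ne0$.

Since $E_m$ is not onto, the solutions of (11) form a space of dimension at least $\max\{1,\ J(d+1)-N_m\}$. Now consider the arrays $\chi$ with
$$\sum_a\ell(P_a)^{m-1}\chi_a=0\quad\text{for every linear form }\ell.\tag{12}$$
The powers $\ell^{m-1}$ span the forms of degree $m-1$, and generic points impose $\min(J,N_{m-1})$ conditions on these forms. So (12) defines a space of dimension $(d+1)(J-N_{m-1})_+$. This is strictly smaller than the first dimension, because
$$N_m=\tfrac{m+d}{m}N_{m-1}<(d+1)N_{m-1}.$$
Some solution of (11) thus violates (12). The sum in (12) is a polynomial in $\ell$, so it is nonzero for some $\ell$ arbitrarily close to the first coordinate function.

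Let $T$ be the linear map that replaces the first coordinate by $\ell$ and keeps the others. Put
$$\tilde P_a=TP_a/\ell(P_a),\qquad\tilde\chi_a=\ell(P_a)^{m-1}T\chi_a .$$
The new nodes $\Delta_a/\ell(P_a)$ are close to the old ones, and hence regular. By homogeneity, $\tilde\chi_a'\nabla F(\tilde P_a)=\chi_a'\nabla(F\circ T)(P_a)$, so $\tilde\chi$ solves (11) at the new nodes. Finally, $\sum_a\tilde\chi_a=T\sum_a\ell(P_a)^{m-1}\chi_a\ne0$.

**Part 4, upper bound.** Take $m=r^*$. We have
$$\dim V_m=\dim\ker G_m-\dim\ker E_m\ge N_m-Jd-\dim\ker E_m .$$
Outside the four exceptional cases, the right side is $\min(N_m-Jd,J)\ge2$. In those cases $N_m-Jd\ge5$ and $\dim\ker E_m=1$. Hence $r_-\le r^*$.

**Part 4, equality.** There is nothing to prove if $r^*=3$. Otherwise put $m=r^*-1\ge3$, so that $N_m\le Jd+1$. Suppose $\dim V_m\ge2$. We show that $J\le(m-1)^{d-1}$, by a dimension argument modeled on Terracini's second lemma [7, Lemma 2.3].

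Work over $\mathbb C$. The pairs $(\Delta,f)$ with $\Delta$ regular and $f\in\ker G_m$ form a vector bundle $\mathcal X$ of rank at least $2$. It is irreducible, it is invariant under permutations of the nodes, and its dimension is at least $Jd+2>N_m$.

Some difference $f(\Delta_a)-f(\Delta_{a'})$ is not identically zero on $\mathcal X$, so by symmetry none is. At a general point of $\mathcal X$, the $J$ critical values are therefore distinct.

Every component of every fiber of the projection $\mathcal X\to\mathcal P_m$ has positive dimension. So at each point of $\mathcal X$, some $\Delta_a$ is a non-isolated critical point of $f$. For fixed $a$ this is a closed condition, by upper semicontinuity of fiber dimension. By irreducibility it holds on all of $\mathcal X$ for one $a$, and by symmetry for every $a$.

We obtain a polynomial $f\in\mathcal P_m$ with $J$ irreducible curves of critical points, on which it takes $J$ distinct constant values. A general affine hyperplane meets all these curves. The restriction of $f$ to this hyperplane has at least $J$ critical values, so its critical set has at least $J$ irreducible components. That set is defined by $d-1$ equations of degree at most $m-1$. By Bézout's inequality [11], it has at most $(m-1)^{d-1}$ components, as claimed.

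It remains to check when $J>(m-1)^{d-1}$, using $J\ge(N_m-1)/d$. The case $d=1$ is immediate. For $d=2$ and $d=3$ the inequality follows from
$$\frac{m^2+3m}{4}>m-1,\qquad\frac{m^3+6m^2+11m}{18}>(m-1)^2 ,$$
the second of which is equivalent to $m((m-6)^2+11)>18$. For fixed $d$, we have $m\to\infty$ as $J\to\infty$, and $N_m$ grows like $m^d$. So the inequality holds for all large $J$. □

## C Omitted Proofs from Section 4

**The sampling term.** This argument is common to both corollaries. Take $g_0=\hat g$ and $\beta_0=\beta^*$. The Kullback–Leibler divergence between the samples under $\theta$ and $\bar\theta$ is at most $n\,\mathbb E|\Lambda(\theta-\bar\theta)|^2\le Cn\|\theta-\bar\theta\|_2^2$.

If $k^2\le p$, the Gilbert–Varshamov bound gives at least $\max\{3,e^{k\log p/C}\}$ binary $k$-sparse vectors at mutual Hamming distance at least $k/C$. Scale them by a small multiple of $\sqrt{\log p/n}$ and use them as values of $\alpha_0$. These games belong to the class because $k^2\log p\le n/C$. Fano's inequality [17] gives $\mathcal R_n\ge\sqrt{k\log p/n}/C$. For fixed $p$, Le Cam's two-point bound gives $\mathcal R_n\ge n^{-1/2}/C$.

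**Proof of Corollary 5.** Put $r=r_-(\Delta(\beta^*))$, and take $\mathcal B$ small enough that all its configurations are regular. Then $V_{r-1}=\mathbb R\mathbf 1$ throughout $\mathcal B$. By Lemma 1, each row of $A=Q$ extends to a rule of order $r$. Since $G_{r-1}$ has constant rank, the weights of minimum norm are continuous in $\beta$, and hence bounded on $\mathcal B$.

Write $\nu_a$ for the block of $\nu$ belonging to action $a$. Then $\Lambda\nu=(0,W'\nu_2,\dots,W'\nu_J)$, and
$$\mathbb E|Q\Lambda\nu|^2\ge\mathbb E|\Lambda\nu|^2/J\ge\gamma\|\nu\|_2^2/J .$$
Assumptions 2 and 3 hold after adjusting constants, and Theorem 2 gives the upper bounds.

For the lower bound, choose a unit vector $\xi\in V_r(\Delta(\beta^*))$ with $\xi_1=0$. This is possible because $V_r$ strictly contains $\mathbb R\mathbf 1$. Let $\nu$ have $\xi_a$ as the first coordinate of $\alpha_a$, and zeros elsewhere. Then $\Lambda\nu$ is the first covariate times $\xi$, which lies in $V_r$. Both $\theta^*$ and $\theta^*+\tau\nu$ belong to the class, and Theorem 3 applies. □

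**Proof of Corollary 6.** Put $r=r_+(b)$. Take a rule $(c,w)$ of order $r$ on $b$ with $|c|=1$ and $\bar b=\sum_ac_ab_a\ne0$. Applying it to $x\mapsto f(\beta_0x)$ shows that $(c,\beta_0w)$ is a rule of order $r$ on the nodes $\beta_0b_a$. With $A=c'$,
$$\mathbb E|A\Lambda\nu|^2=\mathbb E\Big(\sum_ac_ax_a'\nu_\alpha+\nu_\beta\,\bar b'\hat g\Big)^2\ge\gamma\big(\|\nu_\alpha\|_2^2+|\bar b|^2\nu_\beta^2\big).$$
Theorem 2 gives the upper bounds.

Since $\beta^*\ne0$, we have $V_r(\beta^*b)=V_r(b)=\mathbb R^J$. Theorem 3 therefore applies at $\theta^*$, with $\nu$ any coordinate direction of $\alpha$. □
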